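# Global convergence for self-adaptive evolution strategies in spherical problems: the critical learning parameter

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines when the $(1,\lambda)$-evolution strategy with Gaussian mutations and log-normal self-adaptation converges on the sphere. Bienvenüe and François proved that, under a recurrence hypothesis, the strategy either converges or diverges linearly. We remove the hypothesis in every dimension $d$ and for every $\lambda\ge3$, and we decide between the two alternatives. Let $\theta>1$ solve $\theta^2d^{1-1/\theta}=2^\lambda$. The strategy converges linearly when its learning parameter is at most $c_0\lambda\theta$, and diverges linearly when it is at least $C_0\lambda\theta$. The constants $c_0$ and $C_0$ are absolute.

*Keywords:* Evolution strategies; Self-adaptation; Global convergence; Markov chains

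## 1. Introduction

Self-adaptation is one of the oldest methods of step length control in evolution strategies (ES). Each offspring multiplies the parental step length by a log-normal factor $e^{\tau N}$, and the step length of the best offspring survives. The reference problem for this mechanism is the minimization of the sphere function
$$f(x)=\|x\|^2,\qquad x\in\mathbb R^d,\ d\ge1 .$$
Progress rate theory describes it by means of large-dimensional approximations [5,6,13], which do not amount to convergence proofs.

A rigorous approach was opened by Bienvenüe and François [7]. They observed that the distance to the optimum, divided by the step length, is a Markov chain. Assuming Harris recurrence of this chain, they showed that $n^{-1}\ln\|X_n\|$ tends to a constant $\kappa$ [7, Theorem 4.1]. This leaves two questions: whether the hypothesis holds, and whether $\kappa$ is negative.

Later work has mostly concerned the first question. Auger [3] gave sufficient conditions for stability in dimension one. Auger and Hansen [4] extended the method to scaling-invariant functions. Touré, Auger and Hansen [14] proved stability for recombinant strategies with other step length rules. In this approach, the sign of $\kappa$ is found by simulation.

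The sign has been proved for different algorithms. These include the elitist $(1+1)$-ES [1], which never accepts a worse point, and recombinant strategies whose mean is updated with a sufficiently small learning rate (Akimoto, Auger and Hansen [2], Gissler [10, Theorem 2.2]). The self-adaptive $(1,\lambda)$-ES has neither feature, since the parent always jumps to the best offspring, even a worse one.

The purpose of this paper is to determine the sign of $\kappa$ for the unmodified strategy, for all $d\ge1$, all $\lambda\ge3$, and all $\tau$ outside a window whose endpoints differ by an absolute factor. Section 2 proves recurrence and states the main result, Theorem 2.2. Section 3 collects estimates on Gaussian vectors conditioned to a ball. Convergence is proved in Section 4 for a fixed number of offspring and in Section 5 for many offspring. Section 6 proves divergence.

## 2. The self-adaptive $(1,\lambda)$-evolution strategy

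Let $d\ge1$, $\lambda\ge3$, $\tau>0$, $X_0\ne0$ and $\sigma_0>0$. At each generation, we draw independent standard Gaussian variables $N_1,\dots,N_\lambda\in\mathbb R$ and $\xi_1,\dots,\xi_\lambda\in\mathbb R^d$, and put $\eta_i=e^{\tau N_i}$. If $\star$ is the label minimizing $\|X_n+\sigma_n\eta_i\xi_i\|$, then
$$X_{n+1}=X_n+\sigma_n\eta_\star\xi_\star,\qquad \sigma_{n+1}=\sigma_n\eta_\star .$$
Let $r_n=\|X_n\|$. By [7, Lemma 4.1], $Z_n=r_n/\sigma_n$ is a homogeneous Markov chain.

A single step can be studied from the state $(ze_1,1)$, where $e_1=(1,0,\dots,0)$. We then write
$$\rho_i=\|ze_1+\eta_i\xi_i\|,\qquad \ell=\ln\eta_\star,\qquad Z_1=\rho_\star/\eta_\star .$$
Let $F$ be the distribution function of $\rho_1$, and let $T$ be the second smallest of the $\rho_i$. The pair $(\eta_\star,\xi_\star)$ has density $\lambda(1-F(\rho_1))^{\lambda-1}\le\lambda$ with respect to the law of $(\eta_1,\xi_1)$.

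Throughout, $\Lambda=\ln\lambda$, and $N$ is a standard normal variable with density $\varphi$ and distribution function $\Phi$. Positive and negative parts are written $x^\pm$ and $\ln^\pm x$. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change from line to line.

**Lemma 2.1.** *Given $v=\eta_\star\|\xi_\star\|$, the variable $\ell$ has density proportional to*
$$\exp\left(-\frac{x^2}{2\tau^2}-xd-\frac{v^2e^{-2x}}2\right).\tag{1}$$
*If $g$ is $C^1$ and $g,g'$ grow at most exponentially, then*
$$E[\ell g(\ell)]=\tau^2E\big[g'(\ell)+g(\ell)(\|\xi_\star\|^2-d)\big].\tag{2}$$

**Proof.** Selection depends only on the vectors $\eta_i\xi_i$, so (1) is Bayes' formula for one offspring. Integration by parts against (1) gives (2). □

The next proof uses the drift method of [3,14], and a symmetry on linear functions that was exploited by Hansen [11].

**Theorem 2.1.** *For all $d\ge1$, $\lambda\ge3$ and $\tau>0$, the chain $(Z_n)$ is positive Harris recurrent. The function $\ln z$ is integrable under its stationary law $\mu$. From every initial state, almost surely,*
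$$\lim\frac1n\ln r_n=\lim\frac1n\ln\sigma_n=\kappa(d,\lambda,\tau):=\int E_z[\ell]\,\mu(\mathrm dz).$$

**Proof.** As $z\to\infty$, the selected label converges almost surely to the minimizer of $\eta_i\,\xi_i\cdot e_1$. Let $F_\infty$ be the distribution function of this symmetric variable. In the limit, the density of $\eta_\star$ with respect to the law of $\eta_1$ is
$$\eta\mapsto\frac\lambda2E\big[F_\infty(\eta|N|)^{\lambda-1}+(1-F_\infty(\eta|N|))^{\lambda-1}\big].$$
It is strictly increasing because $\lambda\ge3$. In the limit we thus have $E\ell>0$, and so $E\eta_\star^{-\varepsilon}<1$ for some $\varepsilon\in(0,1)$. Put $U(z)=1+z^\varepsilon$. Since $Z_1\le\max_i(z/\eta_i+\|\xi_i\|)$, dominated convergence gives $a<1$ and $b,z_0<\infty$ such that
$$E_zU(Z_1)\le aU(z)+b\mathbf 1\{z\le z_0\}.$$

Let $z\le z_0$ and let $D\subset(0,1)$ be a Borel set. The event $\{Z_1\in D\}$ contains
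$$\{\eta_1\in[1,2],\ \|ze_1/\eta_1+\xi_1\|\in D,\ \rho_i>2\text{ for all }i\ge2\}.$$
Its probability is therefore at least a fixed positive multiple of the volume of $\{y:\|y\|\in D\}$. So $(0,z_0]$ is a small set, and the drift inequality shows that it is reached from every state. By [12, Theorems 11.3.4, 14.3.7 and 17.1.7], the chain is positive Harris recurrent, $\mu(U)<\infty$, and the law of large numbers holds from every state.

Next, $P_z(Z_1\le x)\le\lambda\sup_yP(|y+N|\le x)\le\lambda x$, and $\sup_nEU(Z_n)<\infty$. Hence $\ln z$ is $\mu$-integrable, and $n^{-1}\ln Z_n\to0$ by the Borel–Cantelli lemma. Finally $|\ell|\le\tau\max_i|N_i|$. Thus $\ln(\sigma_n/\sigma_0)$ differs from $\sum_{k<n}E_{Z_k}[\ell]$ by a martingale whose increments have bounded variances, and the result follows. □

As in the drift analysis of elitist strategies [1], we shall use potentials that combine the distance and the step length.

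**Lemma 2.2.** *Let $W(r,\sigma)>0$ be nondecreasing in each variable and homogeneous of degree $p>0$. Then*
$$\kappa=\frac1p\int E_z\left[\ln\frac{W(\rho_\star,\eta_\star)}{W(z,1)}\right]\mu(\mathrm dz).$$
*The integrand is negative at each $z$ where $\Delta W(z):=E_zW(\rho_\star,\eta_\star)-W(z,1)<0$.*

**Proof.** The logarithm equals $p\ell+\ln W(Z_1,1)-\ln W(Z_0,1)$. Since $|\ln W(z,1)-\ln W(1,1)|\le p|\ln z|$, the last two terms are integrable and cancel under $\mu$. The second assertion is Jensen's inequality. □

The function $x\mapsto x^2d^{1-1/x}$ increases from $1$ to $\infty$ on $[1,\infty)$. We can therefore define $\theta=\theta(d,\lambda)\in(1,2^{\lambda/2}]$ by
$$\theta^2\,d^{\,1-1/\theta}=2^\lambda.\tag{3}$$
Our main result is the following.

**Theorem 2.2.** *There are absolute constants $0<c_0<C_0<\infty$ such that, for all $d\ge1$ and $\lambda\ge3$:*

(i) *if $0<\tau\le c_0\lambda\theta(d,\lambda)$, then $\kappa(d,\lambda,\tau)<0$;*

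(ii) *if $\tau\ge C_0\lambda\theta(d,\lambda)$, then $\kappa(d,\lambda,\tau)>0$.*

*Thus, almost surely and from every initial state, the strategy converges linearly in case* (i) *and diverges linearly in case* (ii).

**Comments.** A single interval, $0<\tau\le3c_0$, gives convergence in all dimensions and for all $\lambda\ge3$. If $d\le2^\lambda/\lambda^2$, then $\theta\ge\lambda$ and $d^{1/\theta}\le2$, so the critical parameter has order $\lambda\sqrt{2^\lambda/d}$. If $d\ge4^\lambda$, then $\theta\le2$, and the critical parameter has order $\lambda$.

## 3. Remarks on Gaussian vectors in a ball

For $\zeta,t>0$, let $Y=\zeta e_1+\xi$ with $\xi$ standard Gaussian. Let $E_t$ denote expectation given $\|Y\|\le t$. Define
$$q=P(\|Y\|\le t),\qquad h=\partial_t\ln q,\qquad\beta=-E_t[\xi\cdot e_1],\qquad u=\beta/\zeta,\qquad B=\beta\zeta,$$
$$S=E_t\|\xi\|^2-d,\qquad G=\zeta^2-E_t\|Y\|^2=2B-d-S.$$
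Given $\eta_\star$ and $T$, the selected mutation $\xi_\star$ has this conditional law, with
$$\zeta=z/\eta_\star,\qquad t=T/\eta_\star.\tag{4}$$
In later sections, the above quantities are random variables through (4). By (2), $S$ governs the change in step length, while $G$ measures the progress.

We use two classical inequalities.

* If a probability law has a log-concave density with respect to the standard Gaussian law, each coordinate has variance at most $1$ (Brascamp and Lieb [9]).
* A smooth set of Gaussian measure $q$ has Gaussian surface measure at least $\varphi(\Phi^{-1}(q))$ (the isoperimetric inequality [8]).

Let $M(x)=Ee^{x\,\omega\cdot e_1}$, with $\omega$ uniform on the unit sphere, and let $m=M'/M$. For $x>0$, we have $0<m<1$ and
$$0\le m'=1-m^2-(d-1)m/x\le m/x.\tag{5}$$
The first inequality is the convexity of $\ln M$, and the identity is the equation $M''+(d-1)M'/x=M$. For the last inequality, write $M=\sum a_kx^{2k}$ with $a_k>0$. Then $M'/x=\sum a_kx^{2k}/(d+2k)$. The ratio of the coefficients decreases with $k$, so $m(x)/x$ is nonincreasing.

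**Lemma 3.1.** *With $m=m(\zeta t)$, we have $\beta=hm$ and $S=B-ht$. Moreover:*

(a) *$0<u<1$, and $E_t(\xi\cdot e_j)^2=1-u$ for $j\ge2$. In particular $t^2\ge(d-1)(1-u)$.*

(b) *$S\le u(B-d+1)$ and $S\le B(1-t/\zeta)$.*

(c) *$h^2\le2\beta^2+(ud/t)^2$.*

(d) *$q\ge\Phi(-h)$. If $t\le\zeta$, then $h^2\ge2/\pi$; if also $d\ge2$, then $ht\ge d/2$.*

(e) *The function $\Gamma_d(\zeta)=E(\zeta-\|Y\|)^+$ is nondecreasing, and $\inf_d\Gamma_d(ad)>0$ for each $a>0$. If $t\le\zeta$, then $G/\zeta\ge E_t[\zeta-\|Y\|]\ge\Gamma_d(\zeta)$.*

**Proof.** Let $\phi(y)$ be the density of $Y$. Given $\|Y\|=t$, the mean of $Y\cdot e_1/t$ is $m$. The divergence theorem for the fields $e_1\phi$ and $(y-\zeta e_1)\phi$ gives $\beta=hm$ and $-S=h(t-\zeta m)$.

(a) We have $\beta>0$ and $\zeta-\beta=E_t[Y\cdot e_1]>0$. By rotation invariance of the ball, the function
$$(y_1\partial_j-y_j\partial_1)(y_j\phi)=(y_1-\zeta y_j^2)\phi$$
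has integral zero over it. This gives the second moments.

(b) The Brascamp–Lieb inequality and (a) give $S\le\beta^2-(d-1)u$. Also $S=B-ht\le B-\beta t$.

(c) By (5), $1\le m^2+dm/(\zeta t)$. Hence $h^2\le\beta^2+h\,ud/t\le\beta^2+h^2/2+(ud/t)^2/2$.

(d) Let $x=\Phi^{-1}(q)$. Isoperimetry gives $h\ge\varphi(x)/\Phi(x)\ge-x$. Suppose $t\le\zeta$. Then $x\le0$, so $h\ge2\varphi(0)$. Also $B+ht-d=G\ge0$. If $S\le0$, then $ht\ge B$, and hence $ht\ge d/2$. If $S>0$, then (b) gives $S\le B-d+1$, that is, $ht\ge d-1$.

(e) The variable $\zeta-\|\zeta e_1+\xi\|$ is nondecreasing in $\zeta$, and is at least $-\xi\cdot e_1-\|\xi\|^2/(2\zeta)$. Thus each $\Gamma_d(ad)$ is positive, and $\liminf_d\Gamma_d(ad)\ge E(N-1/(2a))^+$. The last assertion holds because $E_t\|Y\|$ is nondecreasing in $t$. □

## 4. Convergence for a fixed number of offspring

We first examine selection when $\tau=0$, so that $\zeta=z$. In this case a bar denotes expectation. Thus
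$$\bar S(z)=E\|\xi_\star\|^2-d,\qquad\bar G(z)=z^2-E\rho_\star^2,$$
and both functions are continuous on $[0,\infty)$.

**Lemma 4.1.** *For each $d\ge1$ and $\lambda\ge3$, there is $\alpha>0$ such that $\bar S(z)<\alpha\bar G(z)$ for all $z\ge0$.*

**Proof.** Here $q=F(T)$ is the second smallest of $\lambda$ uniform variables, and its law does not depend on $z$. We therefore vary $z$ with $q$ fixed. Since $\partial_zq=-\beta q$, this gives $\mathrm dt/\mathrm dz=m$. The density $hq$ of $\|Y\|$ at $t$ is a constant multiple of $t^{d-1}e^{-(t^2+z^2)/2}M(zt)$. Using (5), we obtain
$$\frac{\mathrm d\ln h}{\mathrm dz}=-zm',\qquad \frac{\mathrm d\ln\beta}{\mathrm dz}=\frac{tm'}m\in[0,1/z],\qquad\frac{\mathrm d\ln(ht)}{\mathrm dz}=\frac mt-zm'\ge0 .$$
Consequently $\bar u$ is nonincreasing, $E[ht]$ is nondecreasing, and $\bar B$ increases continuously from $0$ to $\infty$.

Let $d\le2$, and take $\alpha=1$. The function $\bar S-\bar G=d-2E[ht]$ is at most its value at zero, namely $2E\min_i\|\xi_i\|^2-d$. For $d=2$ this equals $4/\lambda-2<0$. For $d=1$ it is at most $1-4/\pi<0$, because $E\min(\xi_1^2,\xi_2^2)=1-2/\pi$.

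Let $d\ge3$. The density of $\|Y\|^2$ is proportional to $x^{d/2-1}e^{-x/2}M(z\sqrt x)$. It is log-concave, since $m(x)/x$ is nonincreasing. Its survival function is therefore log-concave and nonincreasing, so $y\mapsto(1-F(\|y\|))^{\lambda-1}$ is log-concave. The Brascamp–Lieb inequality thus applies to $\xi_\star$ itself. With Lemma 3.1(a), it gives
$$\bar S\le\bar\beta^2-(d-1)\bar u=\bar u(\bar B-d+1).$$
Choose $z_1$ with $\bar B(z_1)=d-1$, and put $\gamma=\bar u(z_1)/2\in(0,1/2)$. By monotonicity, $\bar S\le2\gamma(\bar B-d+1)$ on both sides of $z_1$. Hence
$$(1-\gamma)\bar S-\gamma\bar G=\bar S+\gamma(d-2\bar B)\le\gamma(2-d)<0.$$
We take $\alpha=\gamma/(1-\gamma)$. □

Write $c_\lambda=E\max_iN_i$ and $b_\lambda=E(\max_iN_i)^2$.

**Proposition 4.1.** *For each $d\ge1$ and $\lambda\ge3$, we have $\kappa<0$ for all sufficiently small $\tau$.*

**Proof.** Take $\alpha$ from Lemma 4.1, $K=1/(2\alpha\tau^2)$ and $W=r^2+K\sigma^2$. The function $x\mapsto\frac12\ln W(z,e^x)$ is convex, with derivative
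$$g(x)=\frac{Ke^{2x}}{z^2+Ke^{2x}},\qquad g'=2g(1-g).$$
This convexity and the concavity of the logarithm give
$$\frac12\ln\frac{W(\rho_\star,\eta_\star)}{W(z,1)}\le\ell g(\ell)+\frac{\rho_\star^2-z^2}{2(z^2+K\eta_\star^2)}.$$
By (2), the expectation of the right side, divided by $\tau^2g(0)$, is
$$E\left[\frac{g(\ell)}{g(0)}\left\{\|\xi_\star\|^2-d+2(1-g(\ell))+\alpha\Big(\|\xi_\star\|^2+\frac{2z}{\eta_\star}\,\xi_\star\cdot e_1\Big)\right\}\right].\tag{6}$$
The ratio $g(\ell)/g(0)$ lies between $1$ and $\eta_\star^2$.

Consider any sequence with $\tau\to0$ and $z\to z_\infty\in[0,\infty]$. The selected label converges almost surely, and dominated convergence applies. If $z_\infty<\infty$, then (6) tends to $(\bar S-\alpha\bar G)(z_\infty)<0$. If $z_\infty=\infty$, then (6) divided by $z$ tends to $-2\alpha c_\lambda<0$. By compactness, (6) is negative for all $z$ once $\tau$ is small. Lemma 2.2 concludes. □

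**Proposition 4.2.** *For each $\lambda\ge3$, there are $d_\lambda$ and $\tau_\lambda>0$ such that $\kappa<0$ whenever $d\ge d_\lambda$ and $\tau\le\tau_\lambda$.*

**Proof.** We first note that $b_\lambda<2c_\lambda^2$. For $\lambda=3$, we have $b_3=1+\sqrt3/(2\pi)$ and $c_3^2=9/(4\pi)$. For $\lambda\ge4$, the Gaussian Poincaré inequality gives $b_\lambda-c_\lambda^2\le1$, while $c_\lambda\ge c_4=1.029\ldots$

Take $W=r^2+d\sigma^2/(4c_\lambda^2\tau^2)$. Apply (2) and Lemma 3.1(a) with $g(x)=(e^{2x}-1)/x$, for which $g>0$ and $g(0)=g'(0)=2$. This gives
$$\frac{\Delta W}d=\frac{E\rho_\star^2-z^2}d+\frac{E\big[g'(\ell)+g(\ell)((\xi_\star\cdot e_1)^2-1)\big]-(d-1)E[g(\ell)u]}{4c_\lambda^2}.\tag{7}$$
It suffices to show that (7) is eventually negative along any sequence with $d\to\infty$, $\tau\to0$ and $d/z\to s\in[0,\infty]$.

Suppose $s<\infty$. Then $(\rho_i^2-z^2)/(2z)-\xi_i\cdot e_1\to s/2$ in $L^2$, so the selected label minimizes $\xi_i\cdot e_1$ with probability tending to one. Also $E[g(\ell)u]=-E[g(\ell)\eta_\star\,\xi_\star\cdot e_1]/z$. Hence (7) tends to
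$$1-\frac{2c_\lambda}s+\frac{b_\lambda-c_\lambda s}{2c_\lambda^2}\le\frac{b_\lambda}{2c_\lambda^2}-1<0,$$
the left side being $-\infty$ when $s=0$. These limits correspond to the progress rate and self-adaptation response of [5,6].

Suppose $s=\infty$. Since $E\rho_\star^2\le z^2+de^{2\tau^2}$, it is enough to prove $d\,E[g(\ell)u]\to\infty$. A size-biased $\chi_1^2$ variable has the $\chi_3^2$ law. So Lemma 3.1(a) says that $q(1-u)=P(\|Y\|^2+\chi_2^2\le t^2)$, with an independent $\chi_2^2$ variable. Equivalently, $u=E_t\exp(-(t^2-\|Y\|^2)/2)$, whence
$$E[g(\ell)u]=E\left[g(\ell)\exp\left(-\frac{T^2-\rho_\star^2}{2\eta_\star^2}\right)\right].$$

The $L^2$ norm of $\rho_i^2-z^2-d$ is at most $CD$, where $D=z+\sqrt d+\tau d=o(d)$. Thus, with probability at least $1/4$, we have $\eta_i\in[1/2,2]$ and $\rho_i^2$ lies in a fixed interval of length $CD$ ending at its median. Divide this interval into $O(D)$ pieces of length at most one. By the Cauchy–Schwarz inequality, offspring 1 and 2 both satisfy these conditions and fall in the same piece with probability at least $c/D$. All the other offspring exceed the median with probability $2^{2-\lambda}$. On the intersection, $T^2-\rho_\star^2\le1$. Therefore $E[g(\ell)u]\ge c2^{-\lambda}/D$, as required. □

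## 5. Convergence for many offspring

We treat $\tau\le\Lambda^2$ first, in large and then in fixed dimension.

**Proposition 5.1.** *There are $d_0$ and $\lambda_0$ such that $\kappa<0$ whenever $d\ge d_0$, $\lambda\ge\lambda_0$ and $\tau\le\Lambda^2$.*

**Proof.** Here $o(1)$ refers to $\min(d,\lambda)\to\infty$, uniformly in all other variables. Put
$$\alpha=\min\left(1,\frac{3\Lambda}{2d}\right),\qquad W=r^2+\frac{\sigma^2}{2\alpha\tau^2},\qquad J=\frac{e^{-2\ell}-1+2\ell}{2\tau^2}\ge(N_\star^-)^2 .$$
Note that $\alpha d\to\infty$. Since $\eta_\star^2-1=2\ell\eta_\star^2-2\tau^2\eta_\star^2J$, Eq. (2) gives
$$\alpha\,\Delta W=E[\eta_\star^2I],\qquad I=S-\alpha G+2-J .$$

*Step 1: the event $T\le z$.* We show that
$$E[\eta_\star^2I;\,T\le z]\le-E[\eta_\star^2(1+J);\,T\le z].\tag{8}$$
On this event $G\ge0$. We claim that $S>-3$ implies $G\ge cd$, and hence $3\le\alpha G/100$.

* If $B\ge3d/4$, Lemma 3.1(b) gives $G\ge\min(2B-d,B-1)\ge d/2$.
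* If $B<3d/4$, it gives $ud\le13$. Parts (a), (c) and (d) then yield $\beta\ge1/2$. So $\zeta=\beta/u\ge d/26$, and part (e) proves the claim.

If $S>0$, part (b) also gives $B>d-1$ and $G\ge B-1\ge0.99B$. In that case
$$S\le B-d+1\le G-3,\qquad S\le(1-T/z)G/0.99 .$$
When $\alpha=1$, we obtain $S+3\le G$ in all cases, which proves (8).

When $\alpha<1$, put $\delta=0.9\alpha=1.35\Lambda/d$ and $\psi(T)=(1-T/z)\mathbf 1\{T<(1-\delta)z\}$. The preceding bounds give
$$I\le-1-J-0.05\alpha G+2G\psi(T).\tag{9}$$
To absorb the last term, observe that for $0<x<1$,
$$F((1-x)z)\le\min\{(1-x)^{d-1},\ (1-x)^{d/2}F(z)\}.$$
For the first bound, the sine of the angle between $\xi_1$ and $e_1$ must be at most $1-x$, and this sine has density proportional to $v^{d-2}(1-v^2)^{-1/2}$. The second follows by integrating $ht\ge d/2$ for each value of $\eta_1$.

Let $T'=\min_{i\ge2}\rho_i$. Since $P(T'\le z)\ge\frac13\min(1,\lambda F(z))$, we get for $x\ge\delta$
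$$\frac{P(T'\le(1-x)z)}{P(T'\le z)}\le3\max\{\lambda e^{-x(d-1)},e^{-xd/2}\}\le3e^{-xd/5}.$$
As $\delta d\to\infty$, this implies $E\psi(T')=o(\alpha)P((1-\delta)z<T'\le z)$.

Now $\eta_\star^2G=E[z^2-\rho_\star^2\mid\eta_\star,T]$. With $a=\lambda E[z^2-\rho_1^2;\,\rho_1\le(1-\delta)z]$, independence of $\rho_1$ and $T'$ gives
$$E[\eta_\star^2G\psi(T)]\le aE\psi(T'),\qquad E[\eta_\star^2G;\,T\le z]\ge aP((1-\delta)z<T'\le z).$$
Thus (9) implies (8).

*Step 2: the event $T>z$.* Here $S<0$, by Lemma 3.1(b). Put
$$Q=S-\alpha G=(1+\alpha)S+\alpha(d-2B)\le\alpha d .$$
We claim that
$$Q\le\max(-3,\ 1.55\Lambda-h^2).\tag{10}$$
Suppose $Q>-3$. Then $2B\le d+3/\alpha=(1+o(1))d$. Lemma 3.1(b) gives
$$(1+\alpha)u(d-1-B)\le\alpha(d-1-B)+4 .$$
Hence $(1+\alpha)u\le(1+o(1))\alpha$, and so $u/(1-u)\le(1+o(1))\alpha$. Parts (a) and (c) now give $h^2\le2uB+(1+o(1))\alpha ud$. Using part (b) again,
$$Q+h^2\le\alpha d+\big((1+\alpha)u-2\alpha\big)B+u(2B-d)+o(\alpha d)\le(1+o(1))\alpha d .$$
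Since $\alpha d\le1.5\Lambda$, this proves (10).

The parent lies in the ball of radius $T$, so the probability that an offspring lands in this ball is nonincreasing in its factor $\eta$. Therefore
$$F(T)\ge q\,\Phi(N_\star)\ge\Phi(-h)\Phi(-N_\star^-)\ge c\,e^{-0.51(h^2+J)}.$$
If $F(T)\le\lambda^{-0.95}$, it follows that $h^2+J\ge1.8\Lambda$. Then
$$1.55\Lambda-h^2\le1.55\Lambda-0.9(1.8\Lambda-J)\le-3+0.9J,$$
and (10) yields $I\le-1-J/10$. The event $\mathcal E=\{F(T)>\lambda^{-0.95}\}$ has probability at most $\lambda\exp(-\lambda^{0.05}/2)$, and on $\mathcal E\cap\{T>z\}$ we still have $I\le\alpha d+2-J$.

*Step 3: conclusion.* Combining the two steps,
$$\alpha\,\Delta W\le-E[\eta_\star^2(1+J/10)]+(1.5\Lambda+3)\big(\lambda e^{8\tau^2}P(\mathcal E)\big)^{1/2}.$$
When $\eta_\star\le1/2$, we have $\eta_\star^2J\ge1/(5\tau^2)$. So the first term is at most $-c/(1+\tau^2)\le-c\Lambda^{-4}$. The second term is smaller than any fixed power of $1/\lambda$. Thus $\Delta W<0$ everywhere, and Lemma 2.2 applies. □

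**Proposition 5.2.** *For each fixed $d$, we have $\kappa<0$ for all sufficiently large $\lambda$ and all $\tau\le\Lambda^2$.*

**Proof.** In this proof, constants may depend on $d$. Take $W=r+\sigma/(\Lambda\tau^2)$, and put
$$\mathcal G=E(z-\rho_\star)^+,\quad\mathcal L=E(\rho_\star-z)^+,\quad P_1=E[\eta_\star\|\xi_\star\|^2],\quad P_2=\frac{E[\ell e^\ell-e^\ell+1]}{\tau^2}.$$
By (2), $E[\ell e^\ell]\le\tau^2P_1$. Hence
$$\Delta W\le-\mathcal G+\mathcal L+\frac{2P_1}\Lambda-\frac{P_1+P_2}\Lambda.\tag{11}$$

*Step 1: $P_1+P_2\ge c(1+\tau)^{-2}$.* We use $\ell e^\ell-e^\ell+1\ge c\min(\ell^2,1)$, and condition on $v=\eta_\star\|\xi_\star\|$. If $v>1$, either $\eta_\star\ge2$ or $\eta_\star\|\xi_\star\|^2\ge1/2$. If $v\le1$, then by (1) the density of $N_\star$ varies by a bounded factor on $\{|x|\le1/(1+\tau)\}$. So $|N_\star|\ge1/(2+2\tau)$ with conditional probability at least $c$. Both cases give the bound.

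*Step 2: the event $T\le z$.* For $t\le\zeta$, we have
$$E_t\|\xi\|^2\le CE_t[\zeta-\|Y\|]+\beta(\zeta-t).$$
For $\zeta\ge1$, this follows from Lemma 3.1(b) and (e). For $\zeta<1$, the left side is at most $4\zeta$. The density of $Y$ then varies by a bounded factor on the ball, so $E_t[\zeta-\|Y\|]\ge c\zeta$. Consequently
$$E[\eta_\star\|\xi_\star\|^2;\,T\le z]\le C\mathcal G+E[\beta(z-T)^+].$$

Given $T$, the selected offspring is an ordinary offspring conditioned on an event of probability $F(T)$. Jensen's inequality gives $\exp(aE[\beta\mid T])\le e^{a^2/2}/F(T)$ for all $a>0$. Thus $E[\beta\mid T]\le\sqrt{2\ln(1/F(T))}$.

The event $F(T)\ge\lambda^{-2}$ therefore contributes at most $2\sqrt\Lambda\,\mathcal G$ to $E[\beta(z-T)^+]$. At a point $x<\lambda^{-2}$, the ratio of the densities of $F(T)$ and $F(\rho_\star)$ is $(\lambda-1)x/(1-x)\le\sqrt x$. Since $2x\ln(1/x)\le1$, the remaining event contributes at most $\mathcal G$.

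*Step 3: the event $T>z$.* Put $a=\lambda^{-1/(2d)}$. If $\eta_1\le1$ and $\|\xi_1+ae_1\|\le a$, then $\rho_1\le\max(z,2a)$. Hence $F(\max(z,2a))\ge c\lambda^{-1/2}$, and
$$P(T>\max(z,2a))\le\lambda e^{-c\sqrt\lambda}.$$
By the Cauchy–Schwarz inequality, this event contributes at most $C\lambda e^{\tau^2-c\sqrt\lambda}\le Ca$ to $\mathcal L$ and to $P_1$. On $\{z<T\le2a\}$, we have $\rho_\star\le2a$ and $\eta_\star\|\xi_\star\|\le4a$. There we also have $E_t\|\xi\|\le\sqrt d$, because $S<0$. So this event also contributes at most $Ca$ to both.

Altogether, $\mathcal L\le Ca$ and $P_1\le C\sqrt\Lambda\,\mathcal G+Ca$. For large $\lambda$, Eq. (11) gives $\Delta W\le C\lambda^{-1/(2d)}-c\Lambda^{-5}<0$. □

For larger $\tau$, it is convenient to scale the parent to distance one. From now on, we write
$$s=\frac dz,\qquad s_i=s\eta_i,\qquad R_i=\frac{\rho_i}z=\left\|e_1+\frac{s_i\xi_i}d\right\|.$$

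**Proposition 5.3.** *There are $c'>0$ and $\lambda'$ such that $\kappa<0$ whenever $d\ge1$, $\lambda\ge\lambda'$ and $\Lambda^2\le\tau\le c'\lambda\theta$.*

**Proof.** We take $c'\le1/8$. Here $o(1)$ refers to $\lambda\to\infty$, uniformly in $d$, $\tau$ and $s$.

*Step 1: the potential.* Put $\nu=\lambda-1$ and $b=\sqrt{2/\pi}$. Let $j$ be the label of the smallest of $\eta_2,\dots,\eta_\lambda$. Set $p_d=1/2$ for $d\le2$ and $p_d=2$ for $d\ge3$. Define
$$p=\min\left(p_d,\frac{b\nu}\tau\right),\qquad\varepsilon=E\eta_j^p,\qquad L=\frac\lambda{p\tau}\ge1,\qquad A=4d^{-p/2}\varepsilon,$$
$$W(r,\sigma)=r^p+A\big((d\sigma)^p-r^p\big)^+.$$
Log-concavity gives $2\Phi(-x)e^{bx}\le1$ for all real $x$. Hence
$$P(\eta_j>e^x)\le2^{-\nu}e^{-b\nu x/\tau},\qquad E\eta_j^{b\nu/\tau}=b\nu\int_{\mathbb R} \big(e^{bx}\Phi(-x)\big)^\nu\mathrm dx\le C\lambda2^{-\lambda}.\tag{12}$$
We distinguish two cases.

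*Case I: $p=p_d$.* Then $L\le\lambda$ and $Ad\le8\varepsilon$. Jensen's inequality and (12) give $\varepsilon\le e^{-c\tau}\le e^{-c\Lambda^2}$.

*Case II: $p<p_d$.* Then $L\le2$, $\varepsilon\le C\lambda2^{-\lambda}$ and $p\ge1/(2c'\theta)\ge4/\theta$. By (3),
$$2^{-\lambda}d^{1-p/4}p^{-2}\le4c'^2,\qquad 2^{-\lambda}d^{1-p/2}\le\theta^{-2}d^{-1/\theta}\le C\lambda^{-2}.\tag{13}$$
For the last inequality, use $\theta^2\ge2^{\lambda/2}$ if $d\le2^{\lambda/2}$, and $\theta^2d^{1/\theta}\ge(\ln d)^2/2$ otherwise. It follows that $Ad\le C/\lambda$ and $Ad\,\varepsilon/p^2\le C\lambda^22^{-\lambda}$.

In both cases,
$$L^2\varepsilon=o(1),\qquad AdL\,(1+L\varepsilon/p^2)=o(1).\tag{14}$$
In particular $A\le1/2$, so $W$ is admissible in Lemma 2.2. In our scaling, its values before and after one step are
$$W_0=1+A(s^p-1)^+,\qquad W_1=R_\star^p+A(s_\star^p-R_\star^p)^+.$$

*Step 2: the selected step length.* Put $\chi(v)=(v^p-1)^+/p$. Let $\Pi$ be $\lambda$ times the supremum over $[0,\infty)$ of the density of $\ln s_1$. Thus $\Pi\le\lambda/\tau=pL$. We claim that
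$$E\chi(s_\star)\le C\Pi\,(1+\varepsilon s^p/p^2).\tag{15}$$

Let $k=\min(d,3)\ge p+1/2$. For $v,y\ge1$, we have
$$P(R_1^2\le1+y/d\mid s_1=v)\le C(\sqrt y/v)^k.\tag{16}$$
Indeed, the event forces $\|\xi_1\|^2/d\le2y/v^2$ or $\|\xi_1\|/\sqrt d\le4\sqrt d\,|\omega\cdot e_1|/v$, where $\omega=\xi_1/\|\xi_1\|$. The chi-square Chernoff bound gives $P(\|\xi_1\|\le x\sqrt d)\le Cx^k$. Since $\omega$ is independent of $\|\xi_1\|$ and $E|\sqrt d\,\omega\cdot e_1|^k\le C$, we obtain (16).

Offspring 1 can be selected only if $R_1^2\le1+D/d$, where $D=\max(1,d(R_j^2-1))$ is independent of that offspring. Hence
$$E\chi(s_\star)\le C\Pi\,E\int_0^\infty\chi(e^x)\min\{1,D^{k/2}e^{-kx}\}\,\mathrm dx .$$
Since $\chi(e^x)\le e^{px}\min(x,1/p)$, the integral is at most $C$ when $D=1$, and at most $CD^{p/2}/p^2$ in general.

Put $\Xi=1+2|\xi_j\cdot e_1|+\|\xi_j\|^2/d$, which is independent of $s_j$. On $\{D>1\}$ we have $D\le\max(s_j,s_j^2)\Xi$. It follows that $D^{p/2}\le s_j^p\Xi^2$; when $s_j<1$, use $D^{p/2}\le D^p$. Thus $E[D^{p/2};D>1]\le C\varepsilon s^p$, which proves (15).

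*Step 3: large step lengths.* Suppose $s^p\ge M_0L$, where $M_0>2$ is a large absolute constant. As $p\le2$,
$$ER_\star^p\le ER_j^p\le E(1+s_j^2/d)^{p/2}\le1+As^p/4 .$$
By (14) and (15), $Es_\star^p\le1+CL+CL\varepsilon s^p\le s^p/4$ for a suitable $M_0$. Therefore $EW_1\le1+As^p/2<W_0$. We fix this $M_0$ and absorb it in $C$ below.

*Step 4: the other step lengths.* Suppose $s^p<M_0L$. In both Cases I and II, this implies $\ln s\le\tau$ for large $\lambda$. We have
$$W_1\le R_\star^p+A(1-R_\star^p)^++Ap\chi(s_\star),$$
and $(1-R^p)/p\ge(1-R)/2$ for $0\le R\le1$. Since $W_0\ge1$, it follows that
$$\frac1pE\ln\frac{W_1}{W_0}\le-\frac{\mathcal G}4+E\ln^+R_\star+AE\chi(s_\star),\qquad\mathcal G=E(1-R_\star)^+.\tag{17}$$

When $s_i\le1$, Lemma 3.1(e) gives $E[(1-R_i)^+\mid s_i]=(s_i/d)\Gamma_d(d/s_i)\ge cs_i/d$. So $d\mathcal G\ge cE\max_i(s_i\mathbf 1\{s_i\le1\})$. Since $\ln s\le\tau$ and $\tau\ge1$, the density of $\ln s_1$ on $[-1,0]$ is at least $c\Pi/\lambda$. Consequently
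$$d\mathcal G\ge c\min(1,\Pi)\ge c\Pi/L,\qquad d\mathcal G\ge cE[s_1;\,s_1\le1].\tag{18}$$
By (14), (15) and (18), $AE\chi(s_\star)=o(\mathcal G)$.

It remains to bound the loss. Compare the selected offspring with the one having the smallest of all $\lambda$ step lengths. Jensen's inequality gives
$$E\ln^+R_\star\le\lambda E\left[\ln\left(1+\frac{2s_1+s_1^2}d\right)\Phi(-N_1)^\nu\right].\tag{19}$$

The event $s_1\le1$ contributes at most $(3\lambda/d)E[s_1\Phi(-N_1)^\nu;\,s_1\le1]$ to the right side. Under the probability law weighted by $s_1\mathbf 1\{s_1\le1\}$, the variable $N_1$ has density proportional to $e^{\tau x}\varphi(x)$ on a half-line containing $(-\infty,-1]$. A shift by one shows that $N_1<-2$ has probability at most $e^{-\tau}$ under this law. By (18), the contribution is at most $C\lambda(e^{-\tau}+\Phi(2)^\nu)\mathcal G=o(\mathcal G)$.

The event $s_1>1$ contributes at most $\Pi\mathcal I\le CLd\,\mathcal I\mathcal G$, where
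$$\mathcal I=\int_0^\infty\ln(1+3e^{2x}/d)\,P(s_j>e^x)\,\mathrm dx .$$
In Case I, the logarithm is at most $Ce^{px}/d$. So $Ld\,\mathcal I\le CL\varepsilon s^p=o(1)$. In Case II, we use $\ln(1+y)\le(4/p)y^{p/4}$, together with $P(s_j>e^x)\le2^{-\nu}s^pe^{-px}$ from (12). By (13),
$$Ld\,\mathcal I\le C2^{-\lambda}d^{1-p/4}p^{-2}\le Cc'^2.$$

Thus (17) is at most $(-1/4+Cc'^2+o(1))\mathcal G$. This is negative for a small absolute $c'$ and large $\lambda$. Together with Step 3, Lemma 2.2 concludes. □

**Proof of Theorem 2.2(i).** Apply Proposition 5.1, Proposition 5.2 for each $d<d_0$, and Proposition 5.3. They give $\lambda_1$ such that $\kappa<0$ for all $d\ge1$, $\lambda\ge\lambda_1$ and $\tau\le c'\lambda\theta$.

For each $3\le\lambda<\lambda_1$, Proposition 4.2 covers all but finitely many dimensions, and Proposition 4.1 covers the others. So there is $\tau'>0$ such that $\kappa<0$ for all $d\ge1$, $3\le\lambda<\lambda_1$ and $\tau\le\tau'$. Since $\theta\le2^{\lambda/2}$, we may take $c_0=\min(c',\tau'2^{-\lambda_1/2}/\lambda_1)$. □

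## 6. Divergence under self-adaptation

In this section, $Z_0$ has the stationary law $\mu$. Then $s=d/Z_0$ and $s'=d/Z_1=s_\star/R_\star$ have the same law. Put $a=\tau/\lambda$, and assume $a\ge3$. Define
$$H(x)=P(\ln s\ge x),\qquad\mathcal L=E\ln^+R_\star,\qquad\mathcal G=E\ln^-R_\star,\qquad x_d=\tfrac12\ln d .$$
Lemma 2.2 with $W=r$ gives $\kappa=\mathcal L-\mathcal G$, both terms being finite. We compare each term with $H$, so that no explicit knowledge of $\mu$ is needed.

**Lemma 6.1.** *There is an absolute constant $C_1$ such that, for all $x\le x_d$,*
$$\mathcal L\ge c\,a\,2^{-\lambda}e^{-C_1(x_d-x)/a}H(x).$$

**Proof.** First let $y=(x_d-x)/\tau\le2$. Put $\Xi_i=\ln(\|\xi_i\|/\sqrt d)$, whose second moment is bounded uniformly in $d$. If $\ln s\ge x$ and
$$\tau N_i+\Xi_i\ge\tau y+a+1,\tag{20}$$
then $R_i\ge e^{a+1}-1\ge e^a$. The $L^2$ norm of $(a+1-\Xi_i)/\tau$ is at most $C/\lambda$, and $\ln\Phi(-v)\ge-\ln2-C(|v|+v^2)$ for all real $v$. By Jensen's inequality, (20) has probability
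$$E\,\Phi\left(-y-\frac{a+1-\Xi_i}\tau\right)\ge\frac12e^{-C(y+1/\lambda)}.$$
So (20) holds for all $i$ with probability at least $c2^{-\lambda}e^{-C\lambda y}$, independently of $s$. Since $\lambda y=(x_d-x)/a$, this proves the bound for $y\le2$.

Now let $x<x_d-2\tau$. With probability at least $(3\Phi(-2)/4)^\lambda\ge e^{-5\lambda}$, every offspring satisfies $N_i\ge2$ and $\|\xi_i\|\le2\sqrt d$. If also $\ln s\ge x$, then
$$\frac1{s'}\le\frac1{s_\star}+\frac{\|\xi_\star\|}d\le3e^{-x-2\tau}\le e^{-x-\tau}.$$
Stationarity gives $H(x+\tau)\ge e^{-5\lambda}H(x)=e^{-5\tau/a}H(x)$. We iterate this inequality until the first case applies. □

**Lemma 6.2.** *We have*
$$\mathcal G\le\frac C{ad}\sum_{j\ge0}e^{-ja}H(-(j+3)a).$$

**Proof.** Let $\gamma(x)=E\ln^-\|e_1+e^x\xi/d\|$. We first show that
$$\gamma(x)\le Ce^x/d,\qquad\int_{\mathbb R}\gamma(x)\,\mathrm dx\le C/d.\tag{21}$$
The first bound follows by projecting on $e_1$, since $E\ln^-|1+vN|\le Cv$ for $v>0$. For the second, condition on $\xi$ and put $w=-\xi\cdot e_1/\|\xi\|$. The integral over $x$ vanishes if $w\le0$, and otherwise equals
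$$-\frac12\int_0^{2w}\ln(1-2vw+v^2)\,\frac{\mathrm dv}v .$$
For $w\le1/2$, this is at most $Cw^2$, because $2vw-v^2\le1/4$. For $w>1/2$, it is at most $\int_0^2\ln^-|1-v|\,\mathrm dv/v\le Cw^2$. As $Ew^2=1/d$, we obtain (21).

Condition on $s$, and let $g$ be the density of $\ln s_1$, so that $g\le0.4/\tau$. Put $I_0=[-a,\infty)$ and $I_j=[-(j+1)a,-ja)$ for $j\ge1$. By (21),
$$E[\ln^-R_\star\mid s]\le\lambda\int g\gamma\le\frac Cd\sum_{j\ge0}e^{-ja}\,\lambda\sup_{I_j}g .$$
Fix $j$ and put $y=-(j+2)a$. By stationarity, it suffices to prove
$$\lambda\sup_{I_j}g\le\frac Ca\big(\mathbf 1\{\ln s\ge y\}+P(\ln s'\ge y-a\mid s)\big).\tag{22}$$
If $\ln s\ge y$, this follows from $\lambda g\le1/a$. Otherwise $g$ decreases on $[y,\infty)$, so
$$\sup_{I_j}g\le P(\ln s_1\in I_{j+1}\mid s)/a .$$

Call offspring $i$ *good* if $\ln s_i\in I_{j+1}$, $-2\le\xi_i\cdot e_1\le-1$ and $\|\xi_i\|^2\le8d$. Its probability $\pi_0$ of being good satisfies
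$$cP(\ln s_1\in I_{j+1}\mid s)\le\pi_0\le0.4/\lambda .$$
A good offspring has $e^y\le s_i\le e^{-3}$, and so $R_i^2\le1-2s_i/d+8s_i^2/d\le1-e^y/d$.

Call offspring $i$ *bad* if $\ln s_i<y-a$ and $R_i^2\le1-e^y/d$. This requires $2s_i|\xi_i\cdot e_1|\ge e^y$, so its probability is at most
$$\frac1\tau\int_a^\infty P(2|N|\ge e^x)\,\mathrm dx\le\frac1{4\lambda}.$$

With probability at least $\lambda\pi_0(1-0.65/\lambda)^{\lambda-1}\ge c\lambda\pi_0$, exactly one offspring is good and none is bad. On this event $R_\star^2\le1-e^y/d$. The selected offspring is not bad, so $\ln s'\ge\ln s_\star\ge y-a$. This proves (22). □

**Proof of Theorem 2.2(ii).** Let $a\ge C_0\theta$, where $C_0\ge\max(3,C_1+1)$. Lemmas 6.1 and 6.2, followed by (3), give
$$\mathcal G\le C\,\frac{2^\lambda d^{C_1/(2a)}}{a^2d}\sum_{j\ge0}e^{-ja+C_1(j+3)}\,\mathcal L\le\frac C{C_0^2}\,\frac{2^\lambda}{\theta^2d^{1-1/\theta}}\,\mathcal L=\frac C{C_0^2}\,\mathcal L .$$
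Here $C$ does not depend on $C_0$, and $\mathcal L>0$. For a large absolute $C_0$, we obtain $\kappa\ge\mathcal L/2>0$. □

## 7. Discussion

For Gaussian mutations and log-normal self-adaptation, the recurrence hypothesis of [7] holds whenever $\lambda\ge3$. Both alternatives of the theorem in [7] then occur, in every dimension and for every such $\lambda$. In particular, stability of the normalized chain does not imply convergence, even though $E\ln\eta_i=0$.

The proofs suggest a reading of Eq. (3). When $a=\tau/\lambda$ is large, a generation contains a well-scaled offspring with probability of order $1/a$, so the gain per generation is of order $1/(ad)$. With probability about $2^{-\lambda}d^{-c/a}$, all the offspring overshoot and the logarithm of the distance increases by about $a$. The two effects balance when $a$ is of order $\theta$.

Some questions remain. The constants $c_0$ and $C_0$ have not been computed, and Section 4 uses compactness. Thus Theorem 2.2 shows that the customary choice $\tau=1/\sqrt{2d}$ converges for all but finitely many pairs $(d,\lambda)$ with $\lambda\ge3$, but it does not certify a given pair. We have not shown that $\kappa$ changes sign only once between $c_0\lambda\theta$ and $C_0\lambda\theta$. Finally, the case $\lambda=2$ is not treated here. The logarithm of the step length then has no drift on linear functions [11], and the proof of Theorem 2.1 does not apply.
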